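# Optimal Cost of Metropolis–Hastings Algorithms for Inhomogeneous Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal (2001) showed that, for a target with unequal inverse scales $C_i$, the cost of the random-walk Metropolis algorithm is governed by the second moment of the $C_i$, and that of the Langevin algorithm by the sixth. We determine how far any algorithm can improve on this for centered Gaussian targets with unknown axes. Suppose that the ordered eigenvalues of the precision matrix satisfy $1\le\lambda_i\le C_i^2$, where $C_1\ge\dots\ge C_d\ge2$. Let $M$ exceed an absolute constant. We prove that the worst-case number of exact density evaluations needed to reach effective sample size $M$ for all quadratic functions is
$$\sum_{i=1}^d\min\{MC_i,\,i\},$$
up to a power of $\log d$. For gradient evaluations, the sum is replaced by its largest term. The lower bounds lose only an absolute constant, and they cover adaptive and nonreversible algorithms started in stationarity. The upper bounds are attained by exact Metropolis–Hastings schemes.

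*Key words and phrases:* Adaptive MCMC, effective sample size, inhomogeneity factor, lower bounds, optimal scaling, Wishart distribution.

## 1. INTRODUCTION

A Markov chain Monte Carlo (MCMC) algorithm slows down when its target is much narrower in some directions than in others. Roberts and Rosenthal (2001) quantified this for densities of the form $\prod_{i=1}^d C_if(C_ix_i)$ with i.i.d. $C_i$, as $d\to\infty$. Optimizing the speeds in their Theorems 5 and 7, one finds that a component of unit scale has convergence time of order
$$\sum_{i=1}^d C_i^2\qquad\text{and}\qquad\Big(\sum_{i=1}^d C_i^6\Big)^{1/3}\tag{1}$$
under the random-walk Metropolis (RWM) algorithm and the Metropolis-adjusted Langevin algorithm (MALA), respectively. The first quantity is about $b\,d\,(\mathsf EC_i)^2$, where $b=\mathsf E(C_i^2)/(\mathsf EC_i)^2$ is their inhomogeneity factor.

They also observed that a correlated Gaussian target has this form after a rotation, and that a proposal shaped like the target removes the penalty. This is a standard argument for pilot runs and for adaptive methods such as that of Haario, Saksman and Tamminen (2001). However, when the axes are unknown, the shape must itself be learned by evaluating the target. We ask how much of (1) is unavoidable once every evaluation is counted.

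### 1.1 A First Example

Consider a Gaussian target on $\mathbf R^d$ with unknown axes, whose $i$th smallest standard deviation is known to lie between $i/(2d)$ and $1$. Thus $C_i=2d/i$. Suppose that we want a large fixed number of effective samples, using density values only.

The first expression in (1) is of order $d^2$. Measuring the whole precision matrix also costs order $d^2$ evaluations. We could instead run a gradient method, paying order $d$ evaluations for each gradient, but Theorem 3 below shows that this costs at least order $d^{3/2}$. By Theorems 1 and 2, the best possible cost lies between constant multiples of $d\log d$ and $d\log^8d$.

### 1.2 Efficiency and the Cost of an Algorithm

A *profile* is a sequence $\mathbf C=(C_1,\dots,C_d)$ with $C_1\ge\dots\ge C_d\ge2$. Let $\mathcal G(\mathbf C)$ be the class of distributions $\pi=N(0,Q^{-1})$ for which the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $Q$ satisfy
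$$1\le\lambda_i\le C_i^2,\qquad i=1,\dots,d.$$
A *density evaluation* at $x$ returns $x^\top Qx=-2\log\{\pi(x)/\pi(0)\}$ exactly. A *gradient evaluation* returns $Qx$.

An *algorithm* knows $\mathbf C$ and receives a starting value $X_0\sim\pi$ free of charge. It makes at most $n$ evaluations, at points which are Borel functions of $X_0$, an independent random seed and the earlier answers. It then reports a probability measure $\hat\pi$ with finite second moments, for instance the empirical measure of a chain. Memory and other computation are unrestricted. Pilot runs, adaptation, auxiliary momenta, multiple proposals and importance weights are therefore all allowed.

The usual long-run efficiency is not informative here, since an algorithm can learn $Q$ from $d(d+1)/2$ evaluations and pay nothing afterward. We use its finite-run version. For a positive integer $M$, an algorithm has *effective sample size* $M$ if
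$$\mathsf E\big[\{\hat\pi(g)-\pi(g)\}^2\big]\le\frac{\operatorname{Var}_\pi(g)}{M}\tag{2}$$
for every $\pi\in\mathcal G(\mathbf C)$ and every polynomial $g$ of degree at most two. Let $N_{\rm den}(\mathbf C,M)$ and $N_{\rm grad}(\mathbf C,M)$ be the least numbers of density and of gradient evaluations for which this is possible.

### 1.3 Goal of This Paper

We shall show that, for $M$ above an absolute constant, these two costs are given up to powers of $\log d$ by
$$S=\sum_{i=1}^d\min\{MC_i,i\}\qquad\text{and}\qquad S_\infty=\max_{1\le i\le d}\min\{MC_i,i\}.\tag{3}$$

The analysis of unequal scales has been extended by Bédard (2007) and Beskos, Roberts and Stuart (2009), and nonasymptotic bounds for RWM were given by Andrieu, Lee, Power and Wang (2024). These results concern particular proposals.

The closest lower bounds for arbitrary samplers concern one draw, gradient evaluations and a bound $\kappa$ on the condition number. Building on Braverman, Hazan, Simchowitz and Woodworth (2020), Chewi et al. (2024) showed that a Gaussian draw which is accurate in total variation needs order $\min\{\sqrt\kappa,d\}$ gradients. Zhou and Suzuki (2026) sharpened the logarithmic factors.

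For exact function values, the closest work is in optimization. Dorn et al. (2026) proved lower bounds, in terms of dimension and accuracy, for minimizing quadratics. Yue, Yang, Fang and Lin (2023) state an upper bound of order $\sum_i\sqrt{\lambda_i/\lambda_d}$, up to logarithms, for minimizing a quadratic.

To our knowledge, matching bounds which depend on the whole profile, or on the number of effective samples, have not been given for Gaussian targets. The dependence on $M$ is what allows us to say when adaptation can repay its cost.

### 1.4 Outline of This Paper

Section 2 gives the lower bound for density evaluations. Section 3 constructs a Metropolis–Hastings scheme which nearly attains it, and Section 4 treats gradients. Section 5 evaluates (3) in several cases, and Section 6 discusses the scope of the results. The proofs of the theorems are in the Appendices.

## 2. A LOWER BOUND FOR ALL ALGORITHMS

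**THEOREM 1.** *There are absolute constants $c>0$ and $M_0$ such that, for every $d$, every profile $\mathbf C$ and every $M\ge M_0$,*
$$N_{\rm den}(\mathbf C,M)\ge c\sum_{i=1}^d\min\{MC_i,i\}.$$

In effect, the $i$th narrowest direction costs $C_i$ evaluations per effective sample, until a total of $i$ evaluations has been spent on it. No relation between $d$, $M$ and the condition number is required.

The proof divides the coordinates into independent blocks. A block with inverse scales up to $C$ is given dimension $k$ of order $MC$, when there is room for this, and a random precision matrix. Most of its variance then lies in a number of directions which is a small fraction of $M$, so $M$ effective samples locate that variance. We show that this cannot be done in all blocks without measuring a fixed fraction of all the matrix entries. There are about $k^2/2$ entries in a block, which is of order $MC$ per coordinate.

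**REMARK.** Wishart matrices were used as hard instances by Braverman et al. (2020). The idea of viewing the posterior after exact function evaluations as a Wishart density on an affine slice, and of using a trace identity there, is due to Dorn et al. (2026). They combine it with a matrix inequality for the posterior mean of the inverse. We instead compare two posterior draws in trace norm. This comparison can be summed over blocks and keeps track of $M$.

For a fixed Markov chain, the result can be stated in terms of the integrated autocorrelation time $\tau_g$.

**COROLLARY.** *Suppose that a single rule, using at most $w$ density evaluations per iteration, produces a $\pi$-reversible chain for each $\pi\in\mathcal G(\mathbf C)$. If $\tau_g\le\tau$ for all these targets and all nonconstant $g$ of degree at most two, then*
$$w(\tau+1)\ge c'\sum_{i=1}^d\min\{C_i,i\}$$
*for an absolute constant $c'>0$.*

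**PROOF.** By the spectral theorem, an average of $n$ stationary iterates has variance at most $(\tau_g+1)\operatorname{Var}_\pi(g)/n$. Indeed, the nonnegative spectrum contributes at most $\tau_g$ to the first factor, and the negative spectrum at most $1$. Take $n=\lceil M_0(\tau+1)\rceil$ and apply Theorem 1. ∎

## 3. A NEARLY OPTIMAL METROPOLIS–HASTINGS ALGORITHM

Put $m=\lceil2\sqrt S\rceil$, and let $d_0$ be a large absolute constant. If $4m\ge d$ or $d<d_0$, then $d(d+1)/2=O(S)$, so we measure $Q$ and sample exactly. Otherwise, put $K=m/M$ and proceed as follows. Note that any number $u^\top Qv$ can be found from two density evaluations, by polarization.

### 3.1 A Pilot Stage on a Random Subspace

Let $\Omega$ be a $d\times4m$ matrix of independent standard normals. Measure $\Omega^\top Q\Omega$, at a cost of $O(m^2)=O(S)$ evaluations. Let $F$ be the orthogonal complement of the range of $\Omega$. For $u,v\in F$, define
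$$Jv=v-\Omega(\Omega^\top Q\Omega)^{-1}\Omega^\top Qv,\qquad u^\top Hv=u^\top QJv.\tag{4}$$
Thus $H$ is a Schur complement of $Q$, acting on $F$.

Under $\pi$, the projection $v$ of $X$ onto $F$ has law $N(0,H^{-1})$, and
$$X\mid v\ \sim\ N\big(Jv,\ \Omega(\Omega^\top Q\Omega)^{-1}\Omega^\top\big).\tag{5}$$
Computing $Jv$ costs $8m$ evaluations, after which each number $u^\top Hv$ costs two more. We shall see that, with high probability, all the inverse scales of $N(0,H^{-1})$ are $O(K)$, however large $C_1$ may be.

### 3.2 Solving Linear Equations from Random Directions

We next need to solve equations $Ay=r$ on $F$ while seeing only $m$ projections of each residual. Let $\Gamma_0,\Gamma_1,\dots$ be independent copies of $m^{-1}\sum_{l=1}^m\xi_l\xi_l^\top$, where the $\xi_l$ are independent standard normal vectors in $F$. Set
$$\ell=\log(100K^2),\qquad\alpha=2-\frac1\ell,\qquad h=\frac1{4400\,\ell^2K},\qquad T=\Big\lceil\frac{400\,\ell^2}{h}\Big\rceil.$$
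Define weights $\gamma_j$ and iterates $y_j$ by
$$\sum_{j\ge1}\gamma_jz^j=\frac{h^\alpha z}{(1-z)^\alpha},\qquad y_j=\sum_{0\le i<j}\gamma_{j-i}\,\Gamma_i(r-Ay_i).\tag{6}$$
Return $y_j$ for an independent uniform $j\in\{0,\dots,T-1\}$.

Repeat this procedure on the remaining residual, for $\lceil30\log_2d\rceil$ rounds in all, and add the answers. Call the result $Br$. Once its random inputs are fixed, $B$ is a linear map.

The choice $\alpha=1$ in (6) would be stochastic gradient descent, and $\alpha=2$ would be undamped momentum. Fractional exponents of this kind are the "corner algorithms" of Yarotsky (2025), who analyzed them through generating functions for power-law spectra. We use the same device, with $2-\alpha$ of order $1/\log K$, to obtain a finite-dimensional bound for every profile.

### 3.3 The Markov Chain

For $t\ge1$, define an update of $v\in F$ as follows. Draw a standard normal $p\in F$, and a fresh map $B$ for the matrix $A=(H+t^2I)/(1+t^2)$. Compute
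$$p_1=p-\frac{Hv}t,\qquad v^*=v+\frac{2t}{1+t^2}Bp_1,\qquad p^*=p_1-\frac{Hv^*}t.\tag{7}$$
Accept $v^*$ with probability $\min\{1,e^{\mathcal H(v,p)-\mathcal H(v^*,p^*)}\}$, where $\mathcal H(v,p)=(v^\top Hv+|p|^2)/2$.

The map $(v,p)\mapsto(v^*,-p^*)$ is an involution. It preserves volume, being composed of three shears and a reflection. Hence this is a valid Metropolis–Hastings update for $N(0,H^{-1})$, however inaccurate $B$ may be [see Tierney (1998)].

When $B=A^{-1}$, it is the Crank–Nicolson Langevin proposal of Beskos, Roberts, Stuart and Voss (2008). We cycle through geometrically spaced values of $t$, as in the method of Peaceman and Rachford (1955).

One transition of our kernel $P$ consists of four steps.

1. Project the current state onto $F$.
2. Apply update (7) for $t=1,2,4,\dots,2^{\lceil\log_2(10K)\rceil}$, and perform this sweep $\lceil25\log d\rceil$ times.
3. Apply one RWM update for $N(0,H^{-1})$, with proposal standard deviation $d^{-10}$.
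4. Draw the new state from (5).

For every full-rank $\Omega$, the kernel $P$ leaves $\pi$ exactly invariant.

**THEOREM 2.** *There is an absolute constant $c$ such that, for every $d$, every profile $\mathbf C$ and every $M\ge1$,*
$$N_{\rm den}(\mathbf C,M)\le c\,\log^7(2d)\sum_{i=1}^d\min\{MC_i,i\}.$$
*More precisely, if $d\ge d_0$ and $4m<d$, then a transition of $P$ costs $O\big((S/M)\log^7d\big)$ evaluations. In this case, for each $\pi\in\mathcal G(\mathbf C)$, with probability at least $1-d^{-3}$ over the pilot stage,*
$$\|P(x,\cdot)-\pi\|_{\rm TV}\le d^{-3}\qquad\text{whenever }x^\top Qx\le d^4.\tag{8}$$

Thus Theorem 1 is sharp apart from logarithms of the dimension. The condition number does not appear even inside the logarithm. Since (8) applies at $x=0$, the chain does not need a stationary start in order to converge.

## 4. ALGORITHMS USING GRADIENTS

The same ideas give the corresponding limit for MALA and its competitors.

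**THEOREM 3.** *There are absolute constants $c,c'>0$ such that, for every $d$, every profile $\mathbf C$ and every $M\ge M_0$,*
$$c\,S_\infty\le N_{\rm grad}(\mathbf C,M)\le c'\,S_\infty\log^7(2d).$$

A gradient contains $d$ numbers. For this problem, however, it is worth only about $S/S_\infty$ density evaluations, up to logarithms. This ratio is of order $d$ when the $C_i$ are equal, and it can be much smaller when they are not.

## 5. EXAMPLES

Throughout this section $M\ge M_0$, and optimal costs are stated up to the logarithmic factors in Theorems 2 and 3.

### 5.1 Independent Random Scales

Let $\mathbf C$ be the decreasing rearrangement of $d$ i.i.d. copies of a variable $C\ge2$ with finite mean, and let $M=o(d)$. Then, almost surely,
$$S\sim M\,d\,\mathsf E(C).$$
To see this, note that $C_i\le i^{-1}\sum_jC_j$. Hence, for fixed $\varepsilon>0$ and large $d$, we have $MC_i\le i$ for all $i>\varepsilon d$. By integrability, the other indices carry a limiting share of $\sum_jC_j$ which tends to zero with $\varepsilon$.

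The optimal cost per effective sample is therefore $d\,\mathsf E(C)$, compared with $b\,d\,(\mathsf EC)^2$ in (1). The inhomogeneity factor $b$ can be removed, and so can one power of $\mathsf E(C)$. The remaining factor $d\,\mathsf E(C)$ cannot be removed by any algorithm. This conclusion holds even if $\mathsf E(C^2)=\infty$.

### 5.2 A Bound on the Condition Number Only

If $C_i=\sqrt\kappa$ for all $i$, the optimal costs are $d\min\{M\sqrt\kappa,d\}$ density evaluations and $\min\{M\sqrt\kappa,d\}$ gradients. The cost grows linearly in $M$ until it reaches the cost of measuring all of $Q$. In the worst case, partial learning of the target gives at most a logarithmic saving before that point.

### 5.3 Power-Law Scales

Let $C_i=2(d/i)^\beta$ with $\beta>0$ fixed, and let $M\le d$. The two terms in the minimum cross at an index of order $(Md^\beta)^{1/(1+\beta)}$, which is also the order of $S_\infty$. Summing on both sides of this index gives
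$$S\asymp\begin{cases}Md,&\beta<1,\\ Md\log(2d/M),&\beta=1,\\ (Md^\beta)^{2/(1+\beta)},&\beta>1.\end{cases}$$
The case $\beta=1$ is the example of Section 1.1. For $\beta>1$, the total cost is sublinear in $M$, so learning does repay its cost. The pilot stage of Section 3.1 obtains essentially all of the possible gain.

## 6. DISCUSSION

The second and sixth moments in (1) are properties of two particular proposals. For Gaussian targets with unknown axes, the quantities which no algorithm can avoid are the sum and the maximum in (3).

Our bounds are for the worst case over $\mathcal G(\mathbf C)$. Particular spectra can be easier, such as the two-valued spectrum of the exchangeable normal example in Roberts and Rosenthal (2001). The lower bounds automatically hold for any larger class of targets, but the upper bounds use normality.

We have also counted only evaluations, and assumed exact arithmetic. The scheme of Section 3 has large constants and substantial overhead, and its purpose is to show that Theorem 1 is nearly sharp. We do not know the correct power of $\log d$, or whether a cost governed by the first moment is attainable for rotated products of a non-Gaussian density $f$.

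## APPENDIX A: PROOF OF THEOREM 1

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The symbol $\lesssim$ hides an absolute constant which does not depend on $M_0$.

We use the following standard facts about a $k\times\nu$ matrix $Z$ of independent standard normals.

**(G1)** For a fixed matrix $D$, $\mathsf E\|DZ\|\le\|D\|_F+\|D\|\sqrt\nu$. The variable $\|DZ\|$ has variance at most $\|D\|^2$, and it exceeds its mean by $t\|D\|$ with probability at most $e^{-t^2/2}$.

**(G2)** If $\nu\ge k$, the smallest singular value of $Z$ is below $\sqrt\nu-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

**(G3)** If $k\ge2$, $\nu\ge k+4$ and $t\ge1$, then $\|(ZZ^\top)^{-1}\|^{1/2}$ exceeds $te\sqrt\nu/(\nu-k+1)$ with probability at most $t^{-(\nu-k)}$.

See Halko, Martinsson and Tropp (2011, Section 10) for (G3) and the mean and tail bounds in (G1), and Davidson and Szarek (2001, Theorem II.13) for (G2). The variance bound is the Gaussian Poincaré inequality.

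Let $M_0$ be a large integer to be chosen, and put $s_0=\lfloor M/M_0\rfloor\ge1$.

**LEMMA 1.** *Take disjoint intervals in $\{1,\dots,d\}$, with right endpoints $e_j$ and lengths $k_j\le s_0C_{e_j}$. Consider the targets in $\mathcal G(\mathbf C)$ for which $Q-I$ has diagonal blocks $W_j$ on these intervals and vanishes elsewhere. Suppose that a procedure sees $X_0$ and $n$ adaptively chosen linear functionals of $\theta=(W_j)_j$, and satisfies (2) for all these targets. If $M_0$ is a sufficiently large absolute constant, then*
$$n\ge\frac14\sum_jk_j^2.$$

**PROOF.** The parameter $\theta$ lies in a Euclidean space of dimension $D=\sum_jk_j(k_j+1)/2$. We may assume that $n<D$.

*Step 1: the prior.* We make the blocks independent. Fix one block and drop its index. Put
$$s=\min\{k,s_0\},\qquad\nu=k+1+10s\le12k,\qquad R=\frac{k^2}{2s^2},\qquad L=10^4.$$
Let $\mathsf P_0$ be the law of $W=RZZ^\top/(Lk)$, with $Z$ as above. On positive definite matrices, its density is proportional to
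$$(\det W)^{5s}\exp\{-Lk\operatorname{tr}W/(2R)\}.$$

Fix a continuously differentiable function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$ and has $|\chi'|\le3$. The prior for $W$ is $\mathsf P_0$ reweighted by $\chi(\|W\|/R)$.

Since $k/s\le C_e$ and $C_e\ge2$, the eigenvalues of $I+W$ lie in $[1,1+R]\subseteq[1,C_e^2]$. The eigenvalues of $Q$ can therefore be listed so that the $i$th is in $[1,C_i^2]$. Sorting preserves this property, so the prior is supported on $\mathcal G(\mathbf C)$.

By (G1), $\mathsf E\|Z\|^2\le21k$. Hence $\mathsf P_0(\|W\|>R/2)\le42/L$. It follows that the prior has density at most $2$ with respect to $\mathsf P_0$, and that under the prior
$$\mathsf E\,\frac{|\chi'|}{\chi}\Big(\frac{\|W\|}R\Big)\le\frac{252}L\le\frac18.\tag{9}$$

*Step 2: moment bounds.* By (G3), for $k\ge2$ and $t\ge1$, we have $\|(ZZ^\top)^{-1}\|>tk/s^2$ with probability at most $t^{-11/2}$. For $k=1$, $ZZ^\top$ is a $\chi^2_{12}$ variable. Since $W^{-1}=(2Ls^2/k)(ZZ^\top)^{-1}$ under $\mathsf P_0$, in both cases
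$$\mathsf E\|W^{-1}\|^4\lesssim1.\tag{10}$$

Let $\Sigma=(I+W)^{-1}$ be the covariance matrix of the block. For an integer $r\ge0$, let $U_r$ be the sum of all but its $r$ largest eigenvalues, with $U_r=0$ if $r\ge k$. We claim that
$$(\mathsf EU_r^2)^{1/2}\lesssim\frac{s^2}{s+r}.\tag{11}$$
Let $r<k$. By $\Sigma\preceq W^{-1}$ and eigenvalue interlacing, $U_r$ is at most the trace of the inverse of the leading $(k-r)\times(k-r)$ submatrix of $W$. For the corresponding submatrix of $ZZ^\top$, each diagonal entry of the inverse is the reciprocal of a $\chi^2_{10s+r+2}$ variable. Its $L^2$ norm is thus at most $1/(8s+r)$. Minkowski's inequality gives (11).

*Step 3: the posterior.* Given the seed and $X_0=x$, with block components $x_j$, the density of $\theta$ is proportional to
$$\rho(\theta)=e^{-\Lambda_x(\theta)}\prod_j(\det W_j)^{5s_j}\det(I+W_j)^{1/2}\,\chi(\|W_j\|/R_j)$$
when all the $W_j$ are positive definite, and is zero otherwise. Here
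$$\Lambda_x(\theta)=\sum_j\Big\{\frac{Lk_j\operatorname{tr}W_j}{2R_j}+\frac{x_j^\top W_jx_j}2\Big\}$$
is linear in $\theta$. The function $\rho$ is Lipschitz and has compact support.

By Gram–Schmidt, and by replacing redundant measurements with new ones, we may assume that the observations are $y_i=\langle a_i,\theta\rangle$ for $i\le n$. The $a_i$ are orthonormal, and each is a Borel function of $x$, the seed and $y_1,\dots,y_{i-1}$. Complete them measurably to an orthonormal basis $a_1,\dots,a_D$.

The map $\theta\mapsto(\langle a_i,\theta\rangle)_{i\le D}$ is a bijection which preserves Lebesgue measure. This follows from Fubini's theorem by induction on $D$, fixing the first coordinate.

Let $\mathcal T$ consist of the seed, $X_0$ and the observations. We conclude that, given $\mathcal T$, the parameter $\theta$ has density proportional to $\rho$ on an affine subspace of dimension $D-n$.

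*Step 4: an identity for the remaining dimension.* Let $\bar\theta=(\bar W_j)_j=\mathsf E(\theta\mid\mathcal T)$. On this affine subspace, the divergence of $(\theta-\bar\theta)\rho(\theta)$ has integral zero. Writing $\partial_v$ for a directional derivative, we obtain
$$D-n=\mathsf E\big[\partial_{\bar\theta-\theta}\log\rho(\theta)\mid\mathcal T\big].$$

The linear term $\Lambda_x$ contributes zero. Since $0\preceq W_j,\bar W_j\preceq R_jI$, we have $\|\bar W_j-W_j\|\le R_j$. So the $j$th cutoff contributes at most $(|\chi'|/\chi)(\|W_j\|/R_j)$ to the derivative. Taking expectations and using (9),
$$D-n\le\sum_j\Big\{\mathsf E\langle G_j,\bar W_j-W_j\rangle+\frac18\Big\},\qquad G_j=5s_jW_j^{-1}+\tfrac12\Sigma_j.\tag{12}$$
All these terms are integrable, by (10).

*Step 5: two posterior draws.* Given $\mathcal T$, let $\theta'$ be an independent copy of $\theta$. Use primes for quantities computed from $\theta'$, and again drop the block index. By exchangeability,
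$$\mathsf E\langle G,\bar W-W\rangle=\tfrac12\mathsf E\langle G-G',W'-W\rangle\le\tfrac R2\,\mathsf E\|G-G'\|_*.$$
The resolvent identity gives
$$W^{-1}-W'^{-1}=(I+W^{-1})(\Sigma-\Sigma')(I+W'^{-1}).$$
Hence Hölder's inequality and (10) yield
$$\mathsf E\langle G,\bar W-W\rangle\lesssim\frac{k^2}s\big(\mathsf E\|\Sigma-\Sigma'\|_*^2\big)^{1/2}.\tag{13}$$

Let $\hat\Sigma$ be the relevant block of the second moment matrix of $\hat\pi$. Fix $\theta$, and let $u_a$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_a$. The function $g(x)=(u_a^\top x)(u_b^\top x)$ has variance at most $2\sigma_a\sigma_b$. Summing (2) over $a$ and $b$ gives
$$\mathsf E\big(\|\hat\Sigma-\Sigma\|_F^2\mid\theta\big)\le2(\operatorname{tr}\Sigma)^2/M.$$
Now $\hat\Sigma$ is a function of $\mathcal T$, and $(\theta',\mathcal T)$ has the same law as $(\theta,\mathcal T)$. So, by (11) with $r=0$,
$$\big(\mathsf E\|\Sigma-\Sigma'\|_F^2\big)^{1/2}\lesssim s/\sqrt M.\tag{14}$$

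Let $\Pi$ project onto the span of the top $r$ eigenvectors of $\Sigma$ and of $\Sigma'$, and put $\Delta=\Sigma-\Sigma'$. The matrix $\Pi\Delta\Pi$ has rank at most $2r$. The top parts of $\Sigma$ and $\Sigma'$ cancel in $\Delta-\Pi\Delta\Pi$. Therefore
$$\|\Delta\|_*\le\sqrt{2r}\,\|\Delta\|_F+2U_r+2U_r'.$$
Take $r=\lceil M_0^{1/3}s\rceil$. Since $M\ge M_0s$, (11) and (14) give
$$\big(\mathsf E\|\Delta\|_*^2\big)^{1/2}\lesssim s\sqrt{r/M}+s^2/r\lesssim sM_0^{-1/3}.$$

Thus the left side of (13) is $\lesssim k^2M_0^{-1/3}$. Choose $M_0$ so that it is at most $k^2/8$. Then (12) gives $D-n\le\frac14\sum_jk_j^2$. Since $D\ge\frac12\sum_jk_j^2$, the lemma follows. ∎

**PROOF OF THEOREM 1.** Put $n_i=\min\{\lfloor s_0C_i\rfloor,i\}$, so that
$$n_i\ge\frac{\min\{MC_i,i\}}{4M_0}.\tag{15}$$
Partition $\{1,\dots,d\}$ from the right. Set $e_1=d$, $k_j=n_{e_j}$ and $e_{j+1}=e_j-k_j$, and stop when $e_{j+1}=0$. For the last interval, set $k_{j+1}=0$.

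We claim that $n_i\le k_j+k_{j+1}$ for every $i$ in the $j$th interval. This is clear for the last interval. For the others,
$$n_i\le\min\{\lfloor s_0C_{e_{j+1}}\rfloor,\ e_{j+1}+k_j\}\le k_{j+1}+k_j.$$
Hence $\sum_in_i\le\sum_jk_j(k_j+k_{j+1})\le2\sum_jk_j^2$.

A density evaluation reveals one linear functional of $\theta$. So Lemma 1 and (15) give $N_{\rm den}(\mathbf C,M)\ge S/(32M_0)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

We may assume that $d\ge d_0$ and $4m<d$. Since $S\ge d$, we have $2\sqrt d\le m\le3\sqrt S$.

Because $\sum_{i\le m}i>S$, some $i\le m$ has $MC_i<i$. It follows that $MC_i\le m$ for all $i>m$, and therefore
$$C_i\le K\quad(i>m),\qquad\sum_{i>m}C_i\le\frac SM\le\frac{mK}4.\tag{16}$$
In particular, $2\le K\le d/4$, $M\le d$ and $d\le mK\le9S/M$.

The first lemma uses the randomized range-finding argument of Halko, Martinsson and Tropp (2011).

**LEMMA 2.** *With probability at least $1-2e^{-m/8}$,*
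$$I\preceq H\preceq100K^2I,\qquad\operatorname{tr}H^{1/2}\le11mK.\tag{17}$$

**PROOF.** For $v\in F$,
$$v^\top Hv=\min_w\,(v+\Omega w)^\top Q(v+\Omega w)\ge|v|^2.\tag{18}$$
Work in an eigenbasis of $Q$, and separate the first $m$ coordinates from the rest. Write $Q=\operatorname{diag}(Q_1,Q_2)$, and split $v$ into $v_1,v_2$ and $\Omega$ into row blocks $\Omega_1,\Omega_2$.

By (16), $\|Q_2\|\le K^2$ and $\operatorname{tr}Q_2\le mK^2/4$. Let $\Omega_1^+$ denote the pseudoinverse. By (G1) and (G2), with the stated probability,
$$\|Q_2^{1/2}\Omega_2\|\le\tfrac72K\sqrt m,\qquad\|\Omega_1^+\|\le2/\sqrt m.$$
Taking $w=-\Omega_1^+v_1$ in (18) cancels the first $m$ coordinates and gives
$$v^\top Hv\le98K^2|v_1|^2+2v_2^\top Q_2v_2.$$
By the minimax principle, the ordered eigenvalues of $H$ are bounded by those of $\operatorname{diag}(98K^2I_m,2Q_2)$. Now (17) follows from (16). ∎

**LEMMA 3.** *If a symmetric matrix $A$ satisfies (17) in place of $H$, then the map $B$ of Section 3.2 satisfies*
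$$\mathsf E|r-ABr|^2\le d^{-60}|r|^2\qquad\text{for every }r.$$

**PROOF.** It suffices to show that one round reduces the expected squared residual by a factor of $4$.

Put $e_j=r-Ay_j$ and $\eta_j=(\Gamma_j-I)e_j$. The $\eta_j$ are square-integrable martingale differences, with conditional covariance
$$m^{-1}\big(|e_j|^2I+e_je_j^\top\big)\preceq2m^{-1}|e_j|^2I.$$

Fix a unit eigenvector of $A$ with eigenvalue $\lambda$, and use a superscript $\lambda$ for components along it. Put
$$\rho=h\lambda^{1/\alpha},\qquad u=\rho^\alpha,\qquad q(z)=(1-z)^\alpha+uz.$$
Since $1\le\lambda\le e^\ell$ and $1/\alpha\le1/2+1/(2\ell)$, we have
$$h\le\rho\le2h\sqrt\lambda\le1/8,\qquad u\le1/8.\tag{19}$$
Solving (6) in formal power series gives
$$e_j^\lambda=\varphi_jr^\lambda-\sum_{i<j}\psi_{j-i}\eta_i^\lambda,\qquad\sum_j\varphi_jz^j=\frac{(1-z)^{\alpha-1}}{q(z)},\qquad\sum_j\psi_jz^j=\frac{uz}{q(z)}.\tag{20}$$

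We claim that
$$|q(z)|\ge\frac{|1-z|^\alpha+u}{5\ell},\qquad|z|\le1.\tag{21}$$
If $|1-z|\ge1/2$, then $|1-z|^\alpha\ge2u$, and the triangle inequality suffices. For real $z\in(1/2,1]$ the claim is immediate. By symmetry, it remains to treat $|1-z|<1/2$ with $\operatorname{Im}z>0$.

In the triangle with vertices $0,1,z$, let $\omega$ be the angle at $0$ and $\beta$ the angle at $1$. Then $\omega\le\pi/6$. Since $|z|\le1$, the angle at $z$ is at least $\beta$, so $2\beta+\omega\le\pi$. The argument of $w=(1-z)^\alpha/z$ therefore has absolute value
$$\alpha\beta+\omega\le\pi-(1-\alpha/2)(\pi-\omega)\le\pi-1/\ell.$$
Hence $|w+u|\ge(|w|+u)\sin\{1/(2\ell)\}$. Multiplying by $|z|\ge1/2$ proves (21).

Both functions in (20) are thus analytic in the unit disk and continuous on its closure. Since $|1-z|^\alpha+\rho^\alpha\ge(|1-z|+\rho)^\alpha/2$, their moduli are at most
$$\frac{10\ell}{|1-z|+\rho}\qquad\text{and}\qquad\frac{10\ell\rho}{|1-z|+\rho},$$
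respectively. Parseval's identity, with $|1-e^{i\omega}|\ge2|\omega|/\pi$ for $|\omega|\le\pi$, gives
$$\sum_j\varphi_j^2\le50\ell^2/\rho,\qquad\sum_j\psi_j^2\le50\ell^2\rho.$$

Let $V=\sum_{j<T}\mathsf E|e_j|^2$. Square the first identity in (20), use the orthogonality of martingale differences, and sum over $j<T$ and over an eigenbasis. By (19) and (17),
$$V\le\frac{50\ell^2}h|r|^2+\frac2m\cdot50\ell^2\cdot2h\,(\operatorname{tr}A^{1/2})\,V\le\frac{50\ell^2}h|r|^2+\frac V2.$$
Thus $V/T\le|r|^2/4$, as required. ∎

**LEMMA 4.** *Suppose that $d\ge d_0$, $2\le K\le d/4$ and $H$ satisfies (17), where $m$ is the number of directions used at each step of (6). Then (8) holds.*

**PROOF.** Write $|v|_H^2=v^\top Hv$, and note that $\|H\|^{1/2}\le3d$. Each matrix $A=(H+t^2I)/(1+t^2)$ satisfies $I\preceq A\preceq H$, so Lemma 3 applies to it.

First consider the *ideal* update, in which $B=A^{-1}$. Along an eigenvector of $H$ with eigenvalue $\lambda$, (7) becomes
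$$v^*=\frac{(t^2-\lambda)v+2tp}{t^2+\lambda},\qquad p^*=\frac{(t^2-\lambda)p-2t\lambda v}{t^2+\lambda}.$$
This is a rotation of $(\sqrt\lambda\,v,p)$. It conserves $\mathcal H$ and preserves $N(0,H^{-1})$.

If two copies use the same $p$, their difference is multiplied by $(t^2-\lambda)/(t^2+\lambda)$. Every sweep contains a value of $t$ with $t^2/\lambda\in[1/2,2]$. So each ideal update is nonexpansive in $|\cdot|_H$, and each sweep multiplies distances by at most $1/3$.

Let $v_0$ be the projection of $x$ onto $F$. By (18), $|v_0|_H\le d^2$. Let $(v_j)$ be the sequence obtained from (7) by accepting every proposal. Let $(v_j^\circ)$ be a stationary ideal chain using the same vectors $p$.

The $j$th proposal differs from the ideal update of $v_{j-1}$ by
$$\varepsilon_j=\frac{2t}{1+t^2}A^{-1}(AB-I)p_1.$$
By Lemma 3,
$$(\mathsf E|\varepsilon_j|_H^2)^{1/2}\le3d\cdot d^{-30}\big\{\sqrt d+3d\,(\mathsf E|v_{j-1}|_H^2)^{1/2}\big\}.$$
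There are $O(\log^2d)$ updates. For large $d$, induction therefore gives
$$(\mathsf E|v_j-v_j^\circ|_H^2)^{1/2}\le3d^2,\qquad(\mathsf E|\varepsilon_j|_H^2)^{1/2}\lesssim d^{-26}$$
throughout. Using also the contraction over $\lceil25\log d\rceil$ sweeps, the final values $v$ and $v^\circ$ satisfy $\mathsf E|v-v^\circ|_H\le d^{-20}$.

The pair $(v^*,p^*)$ differs from its ideal value by $(\varepsilon_j,-H\varepsilon_j/t)$. In the norm $\sqrt{2\mathcal H}$, this error has $L^2$ size $O(d^{-25})$, while the ideal pair has $L^2$ size $O(d^2)$. The expected absolute change in $\mathcal H$ is thus $O(d^{-23})$ at each update. Hence the actual chain accepts every proposal, and agrees with $(v_j)$, except with probability at most $d^{-20}$.

Now consider the RWM update, with $\sigma=d^{-10}$. Its rejection probability from $v$ is at most $\sigma|Hv|+\sigma^2\operatorname{tr}H$. This has expectation $O(d^{-8})$, both for $v$ and for $v^\circ$. The proposal laws from these two points differ in total variation by at most $|v-v^\circ|/\sigma$.

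The update from $v^\circ$ has law exactly $N(0,H^{-1})$. So the actual law after this update is within $O(d^{-8})$ of $N(0,H^{-1})$. Applying (5) gives (8). ∎

**PROOF OF THEOREM 2.** Since $m\ge2\sqrt d$, Lemmas 2 and 4 give (8) with probability at least $1-d^{-3}$.

We next count evaluations. A step of (6) needs $m$ projections of one vector $Ay_i$, which cost $O(m)$ evaluations by (4). A complete product $Hv$ costs $O(m+d)=O(mK)$. Since $T=O(K\log^4d)$ and there are $O(\log d)$ rounds, an update (7) costs $O(mK\log^5d)$. A transition of $P$ therefore costs $O(mK\log^7d)=O((S/M)\log^7d)$.

Finally, run $P$ from $X_0\sim\pi$, and let $\hat\pi$ be the empirical measure of $X_1,\dots,X_{2M}$. Each $X_i$ has law $\pi$. By Markov's inequality, $\pi(x^\top Qx>d^4)\le d^{-3}$. So, for $i\ne j$, the law of $(X_i,X_j)$ is within $\delta=3d^{-3}$ of $\pi\times\pi$ in total variation.

A centered polynomial $g$ of degree at most two satisfies $\|g\|_4\le3\|g\|_2$, by Gaussian hypercontractivity. Coupling with an independent pair and applying the Cauchy–Schwarz inequality gives
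$$|\operatorname{Cov}(g(X_i),g(X_j))|\le2\|g\|_4^2\sqrt\delta\le18\sqrt\delta\,\operatorname{Var}_\pi(g).$$
The mean squared error of $\hat\pi(g)$ is thus at most $\{1/(2M)+18\sqrt\delta\}\operatorname{Var}_\pi(g)$. Since $M\le d$, this implies (2) for $d\ge d_0$. The total cost, including the pilot stage, is $O(S\log^7d)$. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Lower bound.* Choose $e$ to maximize $n_e$, as defined before (15). Apply Lemma 1 to the single interval with right endpoint $e$ and length $k=n_e$. A gradient evaluation reveals at most $k$ linear functionals of this block. Hence $kN_{\rm grad}\ge k^2/4$, and (15) gives $N_{\rm grad}\ge S_\infty/(16M_0)$.

*Upper bound.* Now put $m=\lceil S_\infty+40\log d\rceil$ and $K=S_\infty/M$. If $4m\ge d$ or $d<d_0$, measure $Q$ using $d$ gradients. Otherwise, $C_i\le K$ for all $i>m$, so that $2\le K\le d/4$ and $M\le d$.

In Section 3.1, replace $\Omega$ by $Q^a\Omega$, where $a=\lceil\log_2(6\sqrt d)\rceil$. Computing $Q^a\Omega$ and $Q^{a+1}\Omega$ costs $O(m\log d)$ gradients. After this, each product $Hv$ costs one gradient.

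Use the notation of Lemma 2. By (G1) and (G2), $\|\Omega_2\|\,\|\Omega_1^+\|\le6\sqrt d$ with probability at least $1-d^{-3}$. Assume that this holds. Let $\tilde v_1$ keep those coordinates of $v_1$ whose eigenvalues exceed $2K^2$, with the others set to zero, and take $w=-\Omega_1^+Q_1^{-a}\tilde v_1$. Then
$$v+Q^a\Omega w=\big(v_1-\tilde v_1,\ v_2-Q_2^a\Omega_2\Omega_1^+Q_1^{-a}\tilde v_1\big).$$
The correction to $v_2$ has length at most $2^{-a}\cdot6\sqrt d\,|v|\le|v|$. The whole vector therefore has length at most $2|v|$, and it involves only eigenvalues at most $2K^2$. By (18), with $Q^a\Omega$ in place of $\Omega$, we obtain $I\preceq H\preceq8K^2I$.

Thus (17) holds with $d$ in place of $m$. Run (6) with $d$ random directions at each step, which still needs only one product $Hv$ per step. Lemmas 3 and 4 apply, and a transition of $P$ costs $O(K\log^7d)$ gradients. As in the proof of Theorem 2, $2M$ transitions give (2). The total cost is
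$$O(m\log d+MK\log^7d)=O(S_\infty\log^7d).\qquad∎$$
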